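\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\E}[1]{\left\langle #1\right\rangle}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\stmt}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\medskip}

\begin{document}

\title{Reliability and nonlinear memory in driven random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random neural network driven by white noise amplifies infinitesimal perturbations once the variance of the recurrent input exceeds the variance of a unit. We solve the corresponding problem for perturbations of any size, in the stationary regime of the large-network limit. The cross-correlation of two trials is a time-shifted piece of the autocorrelation function. Trials synchronize from any distance up to and including the known threshold, and beyond it we obtain their final distance in closed form. The same condition is sufficient for chaos under every Gaussian input with nonnegative temporal correlations. The solution also yields the information processing capacity at every polynomial degree; its first term is the known memory capacity. At the transition the capacities of odd degree decay with exponent $3/2$. For weak input the nonlinear capacity is maximal exactly at the transition, and for strong input inside the chaotic phase.
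\end{abstract}
\maketitle

A recurrent network that receives the same stimulus twice need not respond twice in the same way. Strong random coupling generates chaos \cite{SCS}, whereas fluctuating input tends to suppress it \cite{Molgedey,Rajan}. The balance between the two decides how much of the activity is a function of the input, and hence how much of it can be used for computation \cite{Toyoizumi,Dambre,Lymburn}.

For continuous time and white-noise input, Schuecker, Goedeke and Helias \cite{SGH} located the transition exactly. The mean-field Lyapunov exponent vanishes when
\begin{equation}
g^2\E{\phi^2}=c_0,\label{eq:SGH}
\end{equation}
where $g$ is the coupling strength, $\phi$ the transfer function and $c_0$ the variance of a unit. They also computed the linear memory capacity, and suggested that the regime just below the transition should favor nonlinear computations. Later work has derived the full Lyapunov spectrum of the random rate network \cite{Clark,WangDai}. For colored input, Mato, Rigatuso and Torroba \cite{Mato} give a necessary condition for chaos, and a variational sufficient condition that requires the whole self-consistent correlation function.

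These stability results concern infinitesimal perturbations. They do not exclude that finite perturbations persist below the threshold, as happens in spiking networks \cite{Monteforte}, and they do not tell how far two trials drift apart above it. The nonlinear two-replica equation that governs these questions is known and has been integrated numerically \cite{Keup,Bauer}. To our knowledge its long-time behavior under common white-noise input has not been determined.

We here determine it. We prove that \eqref{eq:SGH} is the threshold for perturbations of every size, and we find the limiting cross-correlation for all couplings and for any nonnegative correlation between the inputs of the two trials. A comparison argument carries the criterion over to temporally correlated input as a sufficient condition. Expanding the solution in the input correlation gives the capacities of all degrees. The transition criterion and the memory capacity of Ref.~\cite{SGH} thereby become two properties of a single function.

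As in Ref.~\cite{SGH}, the network size tends to infinity first and each single copy is considered in its stationary regime. We need only that its variance converges, and we construct, for all parameters, a transient of the input amplitude that ensures this. Nothing is assumed about the joint behavior of the two copies. The proofs are in the appendices.

\section{Mean-field equations for two replicas}

Two copies $\alpha=1,2$ of a network of $N$ units evolve for $t\ge0$ as
\begin{equation}
\frac{dx_i^\alpha}{dt}=-x_i^\alpha+\sum_{j=1}^NJ_{ij}\phi(x_j^\alpha)+\xi_i^\alpha(t).\label{eq:net}
\end{equation}
The $J_{ij}$, $i\ne j$, are independent centered Gaussians of variance $g^2/N>0$, and $J_{ii}=0$. The function $\phi\in C^2$ is odd, nondecreasing and not constant, with $\phi,\phi',\phi''$ bounded. The main example is $\phi=\tanh$.

The inputs are Gaussian white noises, independent across units, with
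\[
\E{\xi_i^\alpha(t)\xi_i^\alpha(s)}=2\sigma_t^2\delta(t-s),\qquad
\E{\xi_i^1(t)\xi_i^2(s)}=2\gamma\sigma_t^2\delta(t-s),\qquad 0\le\gamma\le1 .
\]
The amplitude $\sigma_t$ is bounded and continuous, and $\gamma=1$ means identical input. The initial pairs $(x_i^1(0),x_i^2(0))$ are independent centered Gaussian vectors with variances $q_0>0$ and correlation coefficient $r\in[-1,1)$. Couplings, inputs and initial states are mutually independent.

As $N\to\infty$, the overlaps $N^{-1}\sum_ix_i^\alpha(t)x_i^\beta(s)$ converge in $L^1$ to deterministic functions, $C(t,s)$ for $\alpha=\beta$ and $K(t,s)$ for $\alpha\neq\beta$ (Appendix~\ref{app:mf}; see Ref.~\cite{Cabana} for earlier rigorous limits). They solve the replica equations of Ref.~\cite{SGH}, which in integral form read
\begin{align}
C&=q_0e^{-t-s}+\Sigma+g^2\G_0F(C),\label{eq:C}\\
K&=rq_0e^{-t-s}+\gamma\Sigma+g^2\G_0F(K),\label{eq:K}
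\end{align}
with
\[
\Sigma(t,s)=2\int_0^{\min(t,s)}\sigma_u^2e^{2u-t-s}du,\qquad
\G_0h(t,s)=\int_0^t\!\!\int_0^se^{-(t-u)-(s-v)}h(u,v)\,dv\,du .
\]
Here $q(t)=C(t,t)$, and $F(h)(t,s)=\E{\phi(z)\phi(z')}$ for centered jointly Gaussian $z,z'$ with variances $q(t),q(s)$ and covariance $h(t,s)$. Following Derrida and Pomeau \cite{Derrida}, we study the squared distance per unit,
\[
d(t)=2\,[C(t,t)-K(t,t)].
\]
We say that the network \emph{settles} if $\sigma_t\to\sigma>0$ and $q(t)$ converges to some $c_0$.

\section{Stationary state of a single replica}

Let $f(y)=\E{\phi(z)\phi(z')}$ for variances $c_0$ and covariance $y$. Averages such as $\E{\phi^2}$ refer to a centered Gaussian argument of variance $c_0$. Mehler's formula \cite{Janson} gives
\begin{equation}
f(y)=\sum_{j\ge1}a_j\,(y/c_0)^{2j-1},\label{eq:f}
\end{equation}
where $a_j\ge0$ is the squared normalized Hermite coefficient of $\phi(\sqrt{c_0}\,\cdot)$ of order $2j-1$. We have $a_1=c_0\E{\phi'}^2>0$, and some higher $a_j$ is positive because $\phi$ is not linear. We define
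\begin{equation}
P(y)=y^2-2g^2\int_0^yf(u)\,du,\qquad
\Delta=g^2\E{\phi^2}-c_0,\qquad
\rho^2=g^2\E{\phi'^2}.
\end{equation}
In the notation of Ref.~\cite{SGH}, $-P/2$ is the classical potential and $\rho$ the spectral radius of the coupling part of the Jacobian. At the endpoint, $P'(c_0)=-2\Delta$ and $P''(c_0)=-2(\rho^2-1)$.

By \eqref{eq:f}, $P'(y)/y$ is strictly decreasing on $(0,c_0]$. If $P(c_0)\ge0$, then $P$ is therefore positive on $(0,c_0)$ and has one of two shapes. For $\Delta\le0$ it increases on $[0,c_0]$. For $\Delta>0$ it increases to an interior maximum and then decreases.

\stmt{Proposition}{(a) If the network settles, then
\begin{equation}
P(c_0)=\sigma^4,\label{eq:sc}
\end{equation}
and $C(t+\tau,t)\to c(\tau)$, where $c$ is even, $c(0)=c_0$, and $\dot c=-\sqrt{P(c)}$ for $\tau>0$.

(b) For all $g,\sigma>0$, Eq.~\eqref{eq:sc} has a solution $c_0$. For each solution there is a nonincreasing amplitude $\sigma_t\to\sigma$ such that $q(t)=c_0$ for all $t$ if $q_0=c_0$.

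(c) For $\phi=\tanh$ the solution $c_0$ is unique, and there is a $g_c(\sigma)$ such that $\Delta$ has the sign of $g-g_c$.}

Equation \eqref{eq:sc} and the function $c$ are those found in Ref.~\cite{SGH} under the assumption of stationarity. Part (b) shows that each of these states is reached by the network \eqref{eq:net}, so the results below apply at every point of the phase diagram. The proofs are in Appendices~\ref{app:stat} and~\ref{app:tanh}.

\section{Transition to chaos for finite perturbations}

Our main result is the long-time solution of \eqref{eq:K} (Appendix~\ref{app:rep}).

\stmt{Theorem 1}{Suppose that the network settles. Let $R(\gamma)$ be the smallest nonnegative solution of
\begin{equation}
P(c_0R)=\gamma^2\sigma^4,\label{eq:R}
\end{equation}
and define $\theta_\gamma\in[0,\infty]$ by $c(\theta_\gamma)=c_0R(\gamma)$. For every initial correlation $r\in[-1,1)$ and every $\gamma\in[0,1]$,
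\begin{equation}
\lim_{t\to\infty}K(t+\tau,t)=k_\gamma(\tau):=c(|\tau|+\theta_\gamma).\label{eq:shift}
\end{equation}
In particular, for identical input $d(t)\to d_\infty=2c_0[1-R(1)]$, and
\begin{equation}
d_\infty=0\quad\text{if and only if}\quad g^2\E{\phi^2}\le c_0 .\label{eq:crit}
\end{equation}}

The mechanical picture explains the form of \eqref{eq:shift}. Both correlation functions describe a particle of zero energy in the same potential, so they follow the same orbit. The input fixes the initial speed $\gamma\sigma^2$, but not the initial position. For $\gamma=1$ and $\Delta>0$ the particle has this speed at two positions. One describes synchronized copies, and the theorem states that the dynamics always selects the other. In the chaotic phase $\theta_1$ is thus the lag at which the slope of $c$ returns to its initial value.

The reliability $R(1)$, the correlation coefficient between trials, has a probabilistic meaning. Set
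\begin{equation}
p_0=\frac{\sigma^4}{c_0^2},\qquad p_j=\frac{g^2a_j}{j\,c_0}\quad(j\ge1).\label{eq:p}
\end{equation}
Equation \eqref{eq:sc} says that the $p_j$ sum to one. With $Y=R^2$, Eq.~\eqref{eq:R} becomes
\begin{equation}
Y=\gamma^2p_0+\sum_{j\ge1}p_jY^j .\label{eq:GW}
\end{equation}
Hence $R(1)^2$ is the extinction probability of a branching process with offspring law $(p_j)$. Its mean number of offspring is $g^2\E{\phi^2}/c_0$, so \eqref{eq:SGH} is the condition that this process is critical.

Since $P''\ge P''(c_0)$ on $[0,c_0]$, Taylor's formula applied to $P(c_0-d_\infty/2)=P(c_0)$ gives, for $\Delta>0$,
\begin{equation}
d_\infty\ge\frac{4\Delta}{\rho^2-1}>0.\label{eq:slope}
\end{equation}
For $\tanh$ the transition is continuous (Appendix~\ref{app:tanh}), and \eqref{eq:slope} becomes an asymptotic equality as $g\downarrow g_c$.

Colored input makes the force on the particle depend on time, so energy is no longer conserved. The white-noise solution still provides a sharp bound (Appendix~\ref{app:col}).

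\stmt{Theorem 2}{Let both copies receive the same centered Gaussian input, independent across units, with covariance $2\sigma_t^2\delta(t-s)+S(t,s)$. Here $\sigma_t$ may vanish, and $S$ is any bounded continuous covariance with $S(t,s)\ge0$. If $q(t)\to c_0$ and $g^2\E{\phi^2}>c_0$, then for every $r\in[-1,1)$
\begin{equation}
\liminf_{t\to\infty}d(t)\ge2(c_0-y_*)\ge\frac{4\Delta}{\rho^2-1}>0,
\end{equation}
where $y_*$ is the smallest nonnegative solution of $P(y)=P(c_0)$.}

This covers Ornstein--Uhlenbeck input of any correlation time, static input, and their sums. The condition involves the input only through $c_0$. By Theorem 1, white noise attains equality in the first bound. At given coupling and variance it therefore suppresses chaos at least as well as any other input of this class.

\section{Nonlinear information processing}

Fix the couplings, and let $\Pi_n$ be the orthogonal projection onto the Hermite polynomials of degree $n$ in the input history (the $n$th Wiener chaos). Averaging over input and initial state, we define
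\begin{equation}
M_n^N(t)=\frac1{Nc_0}\sum_{i=1}^N\E{[\Pi_nx_i(t)]^2}.\label{eq:MN}
\end{equation}
This is the capacity of degree $n$ of Dambre et al.~\cite{Dambre} for a readout from one unit, averaged over units in proportion to their mean square activity. The link between capacities and such expansions is discussed in Refs.~\cite{Kubota,Kotoku}. Mehler's formula identifies the generating function of \eqref{eq:MN} with the overlap of two replicas, and Theorem 1 gives the following (Appendix~\ref{app:cap}).

\stmt{Theorem 3}{Suppose that the network settles. As $N\to\infty$ and then $t\to\infty$, $M_n^N(t)$ converges in $L^1$ to the coefficient $M_n$ in $R(\gamma)=\sum_{n}M_n\gamma^n$, and $\sum_nM_n^N(t)$ converges to $R(1)$. The even coefficients vanish, and for $n\ge1$
\begin{equation}
M_n=\frac1{n!}\,\frac{d^{n-1}}{dy^{n-1}}\,\Gamma(y)^n\Big|_{y=0},\qquad
\Gamma(y)=\sigma^2\sqrt{\frac{y^2}{P(c_0y)}} .\label{eq:Mn}
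\end{equation}
For $\Delta<0$ the mean degree is $\sum_nnM_n=\sigma^4/(c_0|\Delta|)$. For $\Delta=0$ and $a_2>0$, which holds for $\tanh$,
\begin{equation}
M_n\sim\frac{\sigma^2}{c_0}\sqrt{\frac{2}{\pi(\rho^2-1)}}\;n^{-3/2}\qquad(n\to\infty,\ n\text{ odd}).\label{eq:tail}
\end{equation}}

With the decay time $\tau_\infty=(1-g^2\E{\phi'}^2)^{-1/2}$, the first two terms for $\tanh$ are
\begin{equation}
M_1=\frac{\sigma^2\tau_\infty}{c_0},\qquad
M_3=\frac{g^2\sigma^6\tau_\infty^5\E{\phi'''}^2}{24\,c_0}.
\end{equation}
The first is the memory capacity of Ref.~\cite{SGH}. The total capacity equals one up to the transition and is smaller beyond it. The linear memory is thus the slope of $R(\gamma)$ at $\gamma=0$, and the transition is the point at which the slope at $\gamma=1$ diverges.

We can now locate the optimum of the nonlinear capacity $M_{\rm nl}=R(1)-M_1$ (Appendix~\ref{app:opt}).

\stmt{Theorem 4}{For every admissible $\phi$ and all $g,\sigma>0$,
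\begin{equation}
M_{\rm nl}\le\big(1-1/\sqrt2\big)\,R(1).\label{eq:univ}
\end{equation}
For $\phi=\tanh$ and fixed $\sigma$, $M_{\rm nl}$ increases strictly on $0<g\le g_c$. Its unique global maximum is at $g=g_c$ whenever the critical state satisfies
\begin{equation}
\rho^2-1\le10\,\big(\tau_\infty^{-2}-\sigma^4/c_0^2\big).\label{eq:cond}
\end{equation}
This holds on a nonempty interval $0<\sigma\le\sigma_*$, and the maximum tends to $1-1/\sqrt2$ as $\sigma\to0$. For all sufficiently large $\sigma$ the maximum lies at $g>g_c$.}

\section{Discussion}

The condition of Ref.~\cite{SGH} separates complete synchronization from partial synchronization. For the initial states considered here, persistent finite differences never coexist with a linearly stable synchronized state. Above the threshold the reliability remains positive, and by \eqref{eq:shift} it can be read from the autocorrelation function of a single trial.

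Several ingredients have precedents. The particle picture is due to Ref.~\cite{SCS}. The function $|\dot c|$, which drives the instability in Appendix~\ref{app:rep}, was introduced as the marginal ground state in Ref.~\cite{SGH}. A shift along the orbit appears in Ref.~\cite{Yadav} as a weak-noise approximation of the autocorrelation; Eq.~\eqref{eq:shift} concerns the cross-correlation and is exact. In layered and time-discrete networks the overlap obeys a scalar recursion \cite{Molgedey,Poole}, whose connection with branching processes was developed by Liang and Tran-Bach \cite{Liang}. In continuous time the overlap depends on two times, and it is energy conservation that produces the scalar equation \eqref{eq:GW}.

Earlier analytical studies optimized linear memory \cite{Toyoizumi,SGH,Haruna}. Theorem 4 answers the question about nonlinear transformations raised in Ref.~\cite{SGH}, for single-unit readouts. The nonlinear capacity grows through the entire non-chaotic phase, and for weak input the optimal coupling is exactly the critical one.

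Three questions remain open here. We have not proved that the variance converges from an arbitrary initial state when the amplitude is strictly constant; Theorems 1 and 3 apply whenever it does. We do not treat the limit $t\to\infty$ at fixed $N$. Finally, a readout from a finite fraction of the units would require the correlations between units, which do not enter \eqref{eq:MN}.

\appendix

\section{Large-network limit}\label{app:mf}

This appendix also covers the input of Theorem 2, for which $\gamma=1$ and $\Sigma$ is replaced by $\Sigma+\G_0S\ge0$. By Gaussian interpolation (Price's theorem), $\E{\phi(z)\phi(z')}$ is a Lipschitz function of the covariance matrix of $(z,z')$. Its derivative in the off-diagonal entry is $\E{\phi'(z)\phi'(z')}\ge0$. Thus $F$ is odd and nondecreasing in the covariance. By Gronwall's inequality, \eqref{eq:C} and \eqref{eq:K} have at most one continuous solution.

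We use the following case of Yang's master theorem \cite{Yang}. Let $\hat J$ have independent $\mathcal N(0,g^2/N)$ entries. Take finitely many jointly Gaussian vectors, independent of $\hat J$, whose coordinates are independent and identically distributed across units. Form finitely many vectors $u^m=\hat J\phi(v^m)$ in succession, each $v^m$ being a fixed linear combination of the given vectors and of earlier $u$'s. Then averages over units of continuous functions of polynomial growth converge almost surely to Gaussian expectations. In the limit law the $u^m$ are centered and independent of the given vectors, with $\E{u^mu^n}=g^2\E{\phi(v^m)\phi(v^n)}$.

Write each copy of \eqref{eq:net} as
\[
x(t)=y(t)+\int_0^te^{-(t-u)}J\phi(x(u))\,du,
\]
where $y$ is the Gaussian solution without coupling. Let $\hat J$ be $J$ with an independent Gaussian diagonal added, and let $\underline u=h\lfloor u/h\rfloor$. Define $\hat x$ by the same equation with $\hat J\phi(\hat x(\underline u))$ in the integrand. By the cited theorem, the overlaps of $\hat x^1,\hat x^2$ converge to continuous functions $C_h,K_h$. These satisfy \eqref{eq:C} and \eqref{eq:K} with $F$ evaluated at $(\underline u,\underline v)$.

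Let $|\cdot|$ denote the root mean square over units. With probability tending to one, $\|J\|,\|\hat J\|\le3g$. On that event Gronwall's inequality gives, with a constant $A_T$,
\[
\sup_{t\le T}|x(t)-\hat x(t)|\le A_T\Big(\|J-\hat J\|+\int_0^T|x(u)-x(\underline u)|\,du\Big).
\]
In $L^2$, the first term tends to zero and the integral is $O(\sqrt h)$ uniformly in $N$. Moreover, $|x(t)|\le|y(t)|+\|J\|\|\phi\|_\infty$ has moments bounded uniformly in $N$, and so does $|\hat x(t)|$. The $L^1$ distance between the overlaps of $x$ and $(C_h,K_h)$ therefore has limit superior $O(\sqrt h)$, uniformly for $t,s\le T$. Hence $(C_h,K_h)$ is uniformly Cauchy as $h\to0$. Its limit solves \eqref{eq:C} and \eqref{eq:K} and is the $L^1$ limit of the overlaps.

Since $\Sigma\ge0$,
\[
|K|-C\le g^2\G_0[F(|K|)-F(C)]\le g^2\|\phi'\|_\infty^2\,\G_0(|K|-C)_+ .
\]
Gronwall's inequality, followed by subtraction of \eqref{eq:K} from \eqref{eq:C}, yields
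\begin{equation}
|K|\le C,\qquad C-K\ge(1-r)q_0e^{-t-s}>0.\label{eq:order}
\end{equation}

Both functions are bounded and Lipschitz on $[0,\infty)^2$. Every sequence $t_n\to\infty$ thus has a subsequence along which $(C,K)(t_n+\cdot,t_n+\cdot)$ converges locally uniformly on $\mathbb R^2$. We call the limits $(\bar C,\bar K)$ \emph{late-time limits}. If the network settles, they satisfy $\bar C(t,t)=c_0$ and
\begin{equation}
\bar C=T_1\bar C,\qquad\bar K=T_\gamma\bar K,\qquad
T_\gamma k:=\gamma\sigma^2e^{-|t-s|}+g^2\G f(k).\label{eq:T}
\end{equation}
Here $\G$ is $\G_0$ with both lower limits replaced by $-\infty$. On functions of $\tau=t-s$ it is convolution with $e^{-|\tau|}/2$, the inverse of $1-\partial_\tau^2$. An even function $k(\tau)$ with $|k|\le c_0$ is therefore a fixed point of $T_\gamma$ exactly when
\begin{equation}
\ddot k=\tfrac12P'(k)\quad(\tau>0),\qquad\dot k(0+)=-\gamma\sigma^2.\label{eq:ode}
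\end{equation}

\section{Approach to the stationary state}\label{app:stat}

\stmt{Lemma 1}{A nonconstant, nonincreasing solution $k:[0,\infty)\to[0,c_0]$ of $\ddot k=P'(k)/2$ tends to zero and satisfies $\dot k^2=P(k)$.}

\emph{Proof.} The limit $k_\infty$ is a critical point of $P$, and $\dot k^2=P(k)-P(k_\infty)$. If $k_\infty>0$, then $P'<0$ on $(k_\infty,c_0]$, and the right side is negative at $\tau=0$. Hence $k_\infty=0$. $\square$

\medskip
\emph{Proof of part (a) of the Proposition.} For $t\ge s$, splitting the outer integral in \eqref{eq:T} at $s$ gives
\begin{equation}
\bar C(t,s)=c_0e^{-(t-s)}+\int_s^te^{-(t-u)}m(u,s)\,du=:\B\bar C(t,s),\qquad
m(u,s)=g^2\int_{-\infty}^se^{-(s-v)}f(\bar C(u,v))\,dv.\label{eq:B}
\end{equation}
Differentiating \eqref{eq:T} along the diagonal, where $\bar C=c_0$, gives $m(u,u)=c_0-\sigma^2$. Consequently
\[
m(u,s)=e^{u-s}(c_0-\sigma^2)-g^2\int_s^ue^{v-s}f(\bar C(u,v))\,dv,
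\]
which involves only lags up to $u-s$. Fix $h$, and let $e(\tau)$ be the supremum of $|\bar C(t+h,s+h)-\bar C(t,s)|$ over $0\le t-s\le\tau$. The last two displays give $e(\tau)\le g^2\|f'\|_\infty\exp(\tau)\int_0^\tau e(u)\,du$, so $e$ vanishes.

Thus $\bar C=c(t-s)$, where $c$ solves \eqref{eq:ode} with $\gamma=1$ and $0\le c\le c_0$. If $\dot c(\tau_1)=0$ for some $\tau_1>0$, reflection about $\tau_1$ gives $c(2\tau_1)=c_0$ and $\dot c(2\tau_1)=\sigma^2>0$. This contradicts $c\le c_0$. Hence $c$ decreases, and Lemma 1 gives \eqref{eq:sc} and $\dot c=-\sqrt{P(c)}$. The initial data determine $c$, so all late-time limits of $C$ coincide. $\square$

\medskip
\emph{Proof of part (b).} The left side of \eqref{eq:sc} is continuous in $c_0$ and lies between $c_0^2-2g^2\|\phi\|_\infty^2c_0$ and $c_0^2$, so a solution exists. The corresponding $c$ satisfies \eqref{eq:ode} with $\gamma=1$. It follows that $c=T_1c=\B c$ and $g^2\int_0^\infty e^{-v}f(c(v))\,dv=c_0-\sigma^2$.

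Let $\B_0$ act on functions on $0\le s\le t$ as in \eqref{eq:B}, with lower limit $0$ in $m$. By induction the iterates $\B_0^n0$ increase with $n$, stay below $c(t-s)$, and are nondecreasing under $(t,s)\mapsto(t+h,s+h)$ for $h\ge0$. Their limit $C$ is a continuous fixed point of $\B_0$ with diagonal $c_0$. Define
\[
\sigma_t^2=c_0-g^2\int_0^te^{-(t-v)}f(C(t,v))\,dv .
\]
This function is continuous, nonincreasing and at least $\sigma^2$.

Extend $C$ symmetrically and insert it into the right side of \eqref{eq:C}, with $q_0=c_0$. The diagonal $\tilde q$ of the result obeys $\dot{\tilde q}=-2\tilde q+2c_0$, so $\tilde q=c_0$. Splitting the integral as in \eqref{eq:B} shows that the result equals $\B_0C=C$. By uniqueness $C$ is the mean-field solution, and the network settles. Part (a) finally gives $\lim_t\sigma_t^4=P(c_0)=\sigma^4$. $\square$

\section{Long-time limit of the replica equation}\label{app:rep}

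\subsection{Stationary solutions and comparison}

Let $k$ be an even fixed point of $T_\gamma$ with $|k|\le c$. It solves \eqref{eq:ode} and tends to zero, so $\dot k^2=P(k)$ and $P(k(0))=\gamma^2\sigma^4$. We have $P>0$ for $0<|y|\le c_0$. A solution with $k(0)<0$ would thus start downward and never turn, which is impossible. Hence $k(0)\ge0$, and uniqueness for \eqref{eq:ode} gives $k(\tau)=c(|\tau|+\theta)$ with $c(\theta)=k(0)$. Conversely, every root of $P(y)=\gamma^2\sigma^4$ in $[0,c_0]$ gives such a fixed point.

By the shape of $P$, the only such fixed point is $k_\gamma$ if $\gamma<1$ or $\Delta\le0$. If $\gamma=1$ and $\Delta>0$, there are exactly two, $k_1<c$. In particular, $R(1)=1$ if and only if $\Delta\le0$.

The map $T_\gamma$ preserves order, with $T_\gamma c\le c$ and $T_\gamma(-c)\ge-c$. Its iterates starting from $\pm c$ therefore converge monotonically to even fixed points. By \eqref{eq:order} and \eqref{eq:T} they enclose every late-time limit $\bar K$. This proves Theorem 1 whenever the fixed point is unique. In the remaining case it gives $\bar K\ge k_1$. The next lemma gives the opposite inequality and so completes the proof.

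\subsection{Escape from the synchronized state}

\stmt{Lemma 2}{Consider the input of Theorem 2, with $q(t)\to c_0$, $\Delta>0$ and $P(c_0)\ge0$. Define $\sigma\ge0$ by $\sigma^4=P(c_0)$. Let $c$ be the even, decaying fixed point of $T_1$ with $c(0)=c_0$, and let $k_1$ be as in Theorem 1. If every late-time limit satisfies $\bar C\ge c$, then every late-time limit satisfies $\bar C-\bar K\ge c-k_1$.}

\emph{Proof.} We first construct an unstable mode of compact support. Let $U=g^2f'(c)\ge g^2f'(0)>0$ and $w=|\dot c|\in L^2$. Differentiating \eqref{eq:ode} and using $\ddot c(0+)=-\Delta$ gives $(1-\partial_\tau^2)w=Uw-2\Delta\,\delta(\tau)$, that is,
\[
\G(Uw)=w+\Delta e^{-|\tau|}.
\]
Let $\G_Lh(\tau)=\int_0^L\!\int_0^Le^{-u-v}h(\tau-u+v)\,du\,dv$. This is convolution with an even, continuous, nonnegative kernel that increases to $e^{-|\tau|}/2$ as $L\to\infty$. The operator $U^{1/2}\G_LU^{1/2}$ on $L^2[-L,L]$ is compact and symmetric. By monotone convergence, its Rayleigh quotient at $U^{1/2}w$ exceeds one for large $L$. Fix such an $L$, and let $\Lambda>1$ be the top eigenvalue. Taking the absolute value and symmetrizing gives an even, continuous, nonnegative eigenfunction $U^{1/2}\psi\neq0$. Extended by zero, $\psi$ satisfies
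\begin{equation}
\G_L(U\psi)\ge\Lambda\psi\quad\text{on }\mathbb R.\label{eq:psi}
\end{equation}

Next we use $\psi$ as a barrier for $D=C-K>0$. Fix $\kappa\in(1/\Lambda,1)$. By the hypothesis on late-time limits, $\liminf_tC(t+\tau,t)\ge c(\tau)$ uniformly for $|\tau|\le L$. The derivative of $F$ is continuous in the covariance matrix, and $f'$ is positive and increasing on $[0,c_0]$. Hence there are $t_0$ and $\eta_0\in(0,c(L))$ such that
\begin{equation}
g^2[F(C)-F(C-\eta)]\ge\kappa U\eta,\qquad g^2[f(c)-f(c-\eta)]\ge\kappa U\eta\label{eq:lin}
\end{equation}
for $0\le\eta\le\eta_0$ on the strip $\{t,s\ge t_0,\ |t-s|\le L\}$. Choose $\epsilon>0$ so that $\epsilon\psi\le\eta_0$, and so that $D>\epsilon\psi$ on the compact part of the strip where $\min(t,s)\le t_0+L$.

Suppose that $D\le\epsilon\psi$ somewhere in the strip, and take such a point with minimal $t+s$. Then $D\ge\epsilon\psi$ at all points $(t-u,s-v)$ with $0<u,v\le L$. We have $D\ge g^2\G_0[F(C)-F(C-D)]$, and the integrand is nonnegative and nondecreasing in $D$. Equations \eqref{eq:lin} and \eqref{eq:psi} therefore give
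\[
D(t,s)\ge\kappa\epsilon\,\G_L(U\psi)(t-s)\ge\kappa\Lambda\epsilon\,\psi(t-s)\ge\kappa\Lambda D(t,s),
\]
a contradiction. Thus $\bar D:=\bar C-\bar K\ge\epsilon\psi$ for every late-time limit.

Finally we improve this bound by iteration. Put $k^{(0)}=c-\epsilon\psi\ge0$ and $k^{(n+1)}=T_1k^{(n)}$. By \eqref{eq:lin} and \eqref{eq:psi}, $k^{(1)}\le c-\kappa\Lambda\epsilon\psi\le k^{(0)}$. The sequence therefore decreases to an even fixed point $k$ with $0\le k\le c$ and $k\ne c$. As above, $P(k(0))=\sigma^4$, and $k(0)$ determines $k$. Hence $k=k_1$; for $\sigma=0$ this means $k=0$. If $\bar D\ge c-k^{(n)}$, then
\[
\bar D=g^2\G[f(\bar C)-f(\bar C-\bar D)]
\ge g^2\G[f(\bar C)-f(\bar C-c+k^{(n)})]
\ge g^2\G[f(c)-f(k^{(n)})]=c-k^{(n+1)}.
\]
The second inequality uses $\bar C\ge c$ and the convexity of $f$ on $[0,c_0]$. Induction and $n\to\infty$ prove the lemma. $\square$

\subsection{Temporally correlated input}\label{app:col}

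We prove Theorem 2. Split the integrals in \eqref{eq:C} as in \eqref{eq:B} and drop the nonnegative term containing $S$. Every late-time limit then obeys $\bar C\ge\B\bar C$ for $t\ge s$, and $0\le\bar C\le c_0$. The iterates $c^{(n)}=\B^n0$ depend only on $\tau=t-s$, increase with $n$, and stay below $\bar C$. They satisfy
\[
(1+\partial_\tau)c^{(n+1)}=m_n,\qquad c^{(n+1)}(0)=c_0,\qquad
m_n(\tau)=g^2\int_0^\infty e^{-v}f(c^{(n)}(\tau+v))\,dv .
\]
If $c^{(n)}$ is nonincreasing, so is $m_n$, and so is $e^\tau\dot c^{(n+1)}$, whose derivative is $e^\tau\dot m_n$. Also $\dot c^{(n+1)}(0)\le0$, because $c^{(n+1)}\le c_0$. By induction all iterates are nonincreasing.

Their limit $c=\B c$ solves $\ddot c=P'(c)/2$ with $c(0)=c_0$, and it is not constant because $\Delta\ne0$. By Lemma 1 it decays to zero and $P(c_0)=\dot c(0)^2\ge0$. Its even extension is the function $c$ of Lemma 2, and $\bar C\ge c$. That lemma at $t=s$ gives the first bound of Theorem 2. The second follows as in \eqref{eq:slope}. $\square$

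\section{Monotonicity for the hyperbolic tangent}\label{app:tanh}

Let $\nu(\omega)=\omega/\sinh(\pi\omega/2)$, so that $\tanh'(x)=\int_0^\infty\nu(\omega)\cos(\omega x)\,d\omega$. The Hermite coefficient of order $n$ equals $c_0^{n/2}\E{\phi^{(n)}}/\sqrt{n!}$, which gives
\[
\sqrt{a_j}=\frac1{\sqrt{(2j-1)!}}\int_0^\infty u^{2j-2}e^{-u^2/2}\,\nu(u/\sqrt{c_0})\,du>0 .
\]
Since $\nu$ decreases, each $a_j$ increases with $c_0$. For $c_0'>c_0$ the ratio $\nu(u/\sqrt{c_0'})/\nu(u/\sqrt{c_0})$ increases with $u$, because $x\coth x$ is increasing. Up to a constant, $\sqrt{a_{j+1}/a_j}$ is the mean of $u^2$ under the weight in the integral, so it also increases with $c_0$. The probability weights proportional to $a_j/j$, on $j\ge1$ or on $j\ge2$, are thus ordered by likelihood ratio. Therefore
\begin{equation}
\text{the mean of an increasing function of $j$ under these weights increases with $c_0$.}\label{eq:mlr}
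\end{equation}

By Price's theorem $\int_0^{c_0}f$ is the variance of the primitive of $\phi$. With independent standard Gaussians $z,z'$, Eq.~\eqref{eq:sc} thus reads
\[
\frac{\sigma^4}{c_0^2}+g^2\E{\Big(\int_{|z'|}^{|z|}\frac{\tanh(\sqrt{c_0}\,y)}{\sqrt{c_0}}\,dy\Big)^2}=1 .
\]
Both terms decrease with $c_0$. The solution is therefore unique and continuous, and it increases strictly from $\sigma^2$ to $\infty$ as $g$ increases. By \eqref{eq:p},
\[
\frac{g^2\E{\phi^2}}{c_0}=\Big(1-\frac{\sigma^4}{c_0^2}\Big)\,b(c_0),\qquad
b=\frac{\sum_{j\ge1}a_j}{\sum_{j\ge1}a_j/j}>1,
\]
and $b$ increases by \eqref{eq:mlr}. The left side thus increases strictly with $g$ from zero to a limit above one. This proves part (c) of the Proposition. On the critical line $\sigma^4=c_0^2(1-1/b)$, so the critical variance increases from $0$ to $\infty$ with $\sigma$.

Let $M^2=p_0/(1-p_1)$, so that $M=\sigma^2\tau_\infty/c_0$. Then
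\[
M^{-2}=1+\frac{g^2c_0}{\sigma^4}\sum_{j\ge2}\frac{a_j}j ,
\]
and $M$ decreases strictly to zero as $g$ increases. Define
\[
\hat p_j=\frac{p_j}{\sum_{i\ge2}p_i},\qquad
H(Y)=\sum_{j\ge2}\hat p_j\,(1+Y+\dots+Y^{j-1})\ge1+Y .
\]
The function $H$ depends on the parameters only through $c_0$, and it increases with $c_0$ by \eqref{eq:mlr}. For $\gamma=1$, Eq.~\eqref{eq:GW} is equivalent to $1-Y=(1-M^2)(1-\sum_j\hat p_jY^j)$. Division by $1-Y$ gives
\begin{equation}
H\big(R(1)^2\big)=\frac1{1-M^2}\label{eq:H}
\end{equation}
for $g>g_c$. The identity also holds at $g_c$, where it follows from $\sum_jjp_j=1$. Hence $R(1)$ decreases continuously and strictly from one to zero on $g\ge g_c$.

\section{Capacities of all degrees}\label{app:cap}

\subsection{Generating function}

Take $r=0$. The two copies then have independent initial states, and Mehler's formula \cite{Janson} gives, at fixed couplings,
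\[
R^N_t(\gamma):=\sum_{n\ge0}\gamma^nM_n^N(t)=\frac1{Nc_0}\sum_i\E{x_i^1(t)x_i^2(t)} .
\]
By Appendix~\ref{app:mf} and Theorem 1, this converges in $L^1$ to $R(\gamma)$ for each $\gamma\in[0,1]$, in the stated order of limits. The case $\gamma=1$ is the claim about the total capacity.

By \eqref{eq:p},
\[
\Gamma(y)=\sqrt{\frac{p_0}{1-p_1}}\,\Big(1-\sum_{j\ge2}\frac{p_j}{1-p_1}\,y^{2j-2}\Big)^{-1/2}.
\]
This is an even power series with nonnegative coefficients and $\Gamma(1)=1$, so it defines a second branching process. For a process with offspring generating function $\Gamma$, the total progeny $Z$ has two classical properties \cite{Dwass,Feller}. First, $\sum_{n<\infty}\gamma^n\Pr(Z=n)$ is the smallest nonnegative solution of $R=\gamma\Gamma(R)$. Second, $\Pr(Z=n)=\Pr(X_n=n-1)/n$, where $X_n$ is a sum of $n$ independent offspring numbers. The equation $R=\gamma\Gamma(R)$ is \eqref{eq:R}. Thus $M_n=\Pr(Z=n)$, which is \eqref{eq:Mn} and vanishes for even $n$.

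All coefficients are nonnegative, so for $0<\gamma<1$
\[
|M_n^N-M_n|\le\gamma^{-n}\Big(|R_t^N(\gamma)-R(\gamma)|+\sum_{m<n}|M_m^N-M_m|\Big)+\gamma\,[R_t^N(1)+1].
\]
Induction on $n$, with $\gamma\to0$ taken last, proves convergence of each coefficient.

Differentiation gives $\Gamma'(1)=1+c_0\Delta/\sigma^4$. For $\Delta<0$ the mean progeny is $1/(1-\Gamma'(1))=\sigma^4/(c_0|\Delta|)$. For $\Delta=0$ the offspring law has mean one and variance $v=\Gamma''(1)=c_0^2(\rho^2-1)/\sigma^4$. If $a_2>0$, it has span exactly two. The lattice local limit theorem \cite{Feller} then gives $\Pr(X_n=n-1)\sim2/\sqrt{2\pi vn}$ for odd $n$, which is \eqref{eq:tail}. This proves Theorem 3. $\square$

\subsection{Optimal coupling}\label{app:opt}

We prove Theorem 4, writing $R=R(1)$ and $M=M_1$. At the smallest root, $P'(c_0R)\ge0$. With $Y=R^2$ this means
\[
1-p_1\ge\sum_{j\ge2}jp_jY^{j-1}\ge2\sum_{j\ge2}p_jY^{j-1}.
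\]
Equation \eqref{eq:GW} then gives $p_0/Y\ge(1-p_1)/2$. Hence $M\ge R/\sqrt2$, which is \eqref{eq:univ}.

Now let $\phi=\tanh$. For $g\le g_c$ we have $M_{\rm nl}=1-M$, which increases strictly by Appendix~\ref{app:tanh}. Let $H_c$ be the function $H$ at $g_c$, and let $\ell(y)=[1-1/H_c(y^2)]^{1/2}$. For $g>g_c$ we have $H\ge H_c$, so \eqref{eq:H} gives
\[
M_{\rm nl}(g)\le R-\ell(R),\qquad M_{\rm nl}(g_c)=1-\ell(1).
\]
It suffices to show that $\ell'<1$ on $(0,1)$. At the transition $\rho^2-1=2\sum_jj(j-1)p_j$, while $\tau_\infty^{-2}-\sigma^4/c_0^2=\sum_{j\ge2}p_j$. Condition \eqref{eq:cond} is therefore
\[
H_c'(1)=\tfrac12\sum_{j\ge2}j(j-1)\hat p_j\le\tfrac52 .
\]
Since $H_c'$ is convex and $H_c'(0)=1$, it implies $H_c'(Y)\le1+\frac32Y<(1+Y)^{3/2}\le H_c(Y)^{3/2}$ for $0<Y\le1$. With $Y=y^2$ and $H_c-1\ge y^2$,
\[
\ell'(y)=\frac{y\,H_c'}{H_c^{3/2}\sqrt{H_c-1}}\le\frac{H_c'}{H_c^{3/2}}<1 .
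\]
Thus $g_c$ is the unique maximizer.

By \eqref{eq:mlr}, $H_c'(1)$ increases with $\sigma$. As $\sigma\to0$ the critical variance tends to zero. Then $a_2\sim\frac23c_0^3$, whereas Parseval's identity for $\phi^{(5)}$ gives $\sum_{j\ge3}(j-1)a_j\le c_0^5\E{(\phi^{(5)})^2}=O(c_0^5)$. Hence $H_c'(1)\to1$ and $H_c(1)\to2$. So \eqref{eq:cond} holds on an interval of weak inputs, and $M_{\rm nl}(g_c)\to1-1/\sqrt2$.

As $c_0\to\infty$, the $a_j$ increase with $\sum_ja_j\le1$, so $H$ converges uniformly on $[0,1]$ to a function $H_\infty$. Since $\sum_j(2j-1)a_j=c_0\E{\phi'^2}\to\infty$, we have $H_\infty'(1)=\infty$. The corresponding function $\ell_\infty$ therefore satisfies $y-\ell_\infty(y)>1-\ell_\infty(1)$ for some $y\in(0,1)$. For each $\sigma$ choose $g>g_c$ with $R=y$. As $\sigma\to\infty$, the variances at $g$ and at $g_c$ both diverge, because they exceed $\sigma^2$. By \eqref{eq:H}, $M_{\rm nl}(g)\to y-\ell_\infty(y)$ and $M_{\rm nl}(g_c)\to1-\ell_\infty(1)$. For large $\sigma$, then, $M_{\rm nl}(g)>M_{\rm nl}(g_c)$. Since $M_{\rm nl}$ is continuous and tends to zero as $g\to\infty$, its maximum is attained in the chaotic phase. $\square$

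\end{document}
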